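\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\MP}{\mathbb{P}}
\newcommand{\MQ}{\mathbb{Q}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\title[The Optimal Norm in TCI for Reflected Brownian Motion]{The Optimal Path Norm in Dimension-Free Transportation Cost Inequalities for Reflected Brownian Motion in Convex Domains}
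\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Pal and Sarantsev showed that normally reflected Brownian motion with constant drift in a convex domain satisfies Talagrand's inequality in the uniform norm, with a constant independent of the dimension, the domain and the drift. We compute the best such constant for every lower semicontinuous seminorm of the first $k$ coordinates. The lower bound holds for driftless motions when the dimension is unrestricted, and for motions with constant drift in dimension $k+3$. The best constant is infinite for H\"older and variation norms, and linear in $k$ for the coordinatewise uniform norm. We also show that projections of driftless reflected Brownian motions in convex domains approximate every diffusion with identity covariance and locally bounded contractive drift, gradient or not. Their laws at a fixed time have the same closure as the $1$-Lipschitz images of Gaussian measures of the corresponding variance.
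\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $E$ be a separable Banach space, and let $N : E \to [0,\infty]$ be a lower semicontinuous seminorm, which may take infinite values. For Borel probability measures $\MP, \MQ$ on $E$ and $p \ge 1$, put
$$
\CW_p(\MP,\MQ) := \inf\left[\mathbf E\, N(X - X')^p\right]^{1/p},
$$
with the infimum over all pairs $X \sim \MP$, $X' \sim \MQ$. Write $\CH(\MQ\mid\MP)$ for the relative entropy, which equals $\int\log(\md\MQ/\md\MP)\,\md\MQ$ when $\MQ \ll \MP$ and is infinite otherwise.

\begin{defn}
We write $\MP \in T_p(C;N)$ if the {\it transportation cost-information (TCI) inequality}
$\CW_p(\MP,\MQ) \le \sqrt{2C\,\CH(\MQ\mid\MP)}$
holds for every $\MQ$ of finite relative entropy.
\end{defn}

The basic example is Talagrand's inequality for the Gaussian measure \cite{Talagrand}. Wiener measure satisfies $T_2(1;N)$ for the Cameron--Martin norm \cite{DGW, FU}, so it also satisfies a $T_2$ inequality in the uniform, $1/2$-H\"older and variation norms. For diffusions, inequalities in the uniform norm are proved in \cite{CG, Pal, Ustunel}, and variation norms are studied in \cite{Riedel}.

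For Brownian motion on $[0,T]$ with constant drift and normal reflection in a convex domain, Pal and Sarantsev \cite[Corollary 1.3]{PS} obtained $T_2$ in the uniform norm with $C = T$, whatever the dimension, the domain and the drift. Related results cover manifolds with boundary \cite{CTT, Wang}, and variable coefficients with the uniform or the $L^2$ norm \cite{BM}. Earlier work on rank-based particles \cite{Pal, PalShk} used a stronger norm, in which each coordinate is maximized over time separately, and its constants depend on the dimension.

The constant $T$ in \cite{PS} is sharp, as free Brownian motion shows. We ask how far the {\it norm} can be strengthened, and answer this for all lower semicontinuous seminorms in Theorem~\ref{thm:norm}. The main point is the lower bound. The argument of \cite{PS} treats reflection in a convex domain as a contractive drift. We go in the opposite direction and produce a prescribed contractive drift from reflection alone (Theorem~\ref{thm:universal}). The same construction identifies the closure of the fixed-time marginals (Theorem~\ref{thm:marginal}).

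Two ingredients have precedents. It is classical to approximate a log-concave density by marginals of convex bodies. De Dios Pont \cite{dDP} combined this with a strong drift, under which one coordinate acts as time, to construct convex sets with interior hot spots. Proposition~\ref{prop:gradient} is a pathwise form of these two ideas. Lemma~\ref{lemma:lip} is a variant of Goujon's approximation of $1$-Lipschitz maps by proximal maps and half-space projections \cite{Goujon}; see also \cite{MFS}. We prove it in the form that we need, and do not claim it as new.

\subsection{Notation}
Fix $T > 0$. The Euclidean norm is $|\cdot|$. The space $\CC_k := C([0,T],\BR^k)$ carries the uniform norm $\norm{v} := \max_t|v(t)|$. For $k \le d$ we identify $\BR^k$ with $\BR^k\times\{0\} \subseteq \BR^d$, and $\pi_k$ is the projection onto it. Our probability space carries independent standard Brownian motions $W_1, W_2, \ldots$ In an equation in $\BR^d$, the letter $W$ stands for $(W_1,\ldots,W_d)$. Starting points are deterministic.

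\subsection{The optimal norm}
A {\it convex domain} is a closed convex set $D \subseteq \BR^d$ with nonempty interior. Given $z \in D$, $b \in \BR^d$ and $w \in \CC_d$ with $w(0) = 0$, consider the Skorokhod problem
\begin{equation}\label{eq:skorokhod}
Z(t) = z + w(t) + bt + \int_0^t\mathbf n(s)\,\md\ell(s) \in D, \qquad 0 \le t \le T.
\end{equation}
The function $\ell$ is continuous and nondecreasing. For $\md\ell$-almost every $s$, we require that $Z(s) \in \partial D$ and that $\mathbf n(s)$ is a unit vector with $\mathbf n(s)\cdot(y - Z(s)) \ge 0$ for all $y \in D$. By \cite[Theorem 2.1]{Tanaka}, there is a unique solution $Z$, and it depends continuously on $w$.

\begin{defn}
The solution with $w = W$ is the {\it reflected Brownian motion} (RBM) in $D$ with drift $b$. Let $\CA_k$ be the set of processes $\pi_kZ$, where $Z$ is such an RBM in any dimension $d \ge k$. Let $\CA_k^d \subseteq \CA_k$ be the subset for which the dimension is $d$. Let $\CR_k \subseteq \CA_k$ be the subset for which $b = 0$ and $D$ is bounded. A bar denotes closure under uniform convergence in probability.
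\end{defn}

The answer to our question involves the set
$$
\CB_k := \Bigl\{v \in \CC_k :\ |v(t)| \le \int_0^th(s)\,\md s \ \text{ for all } t, \text{ for some } h \ge 0 \text{ with } \int_0^Th^2(s)\,\md s \le 1\Bigr\}.
$$
It restricts the length of $v(t)$, but not its direction or the regularity of $v$.

\begin{thm}\label{thm:norm}
Let $k \ge 1$ and $1 \le p \le 2$, and let $N$ be a lower semicontinuous seminorm on $\CC_k$. For each of the classes $\CA_k$, $\CA_k^{k+3}$ and $\CR_k$, the smallest $C$ such that the law of every process in the class belongs to $T_p(C;N)$ is
$$
C_N := \sup_{v \in \CB_k}N(v)^2.
$$
If $C_N = \infty$, no finite constant has this property.
\end{thm}

The set $\CB_k$ is convex and symmetric, and it is closed by weak compactness of the unit ball of $L^2$. Its Minkowski functional is therefore the largest lower semicontinuous seminorm with constant $1$.

\begin{cor}\label{cor:norms}
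(a) For $N(v) = \sup_{t > 0}|v(t)|/\sqrt t$, we have $C_N = 1$.

\smallskip

(b) If $C_N < \infty$ and $0 < a < T$, then $N(v) \le \sqrt{C_N/a}\,\norm{v}$ for every $v$ vanishing on $[0,a]$. In particular, $C_N = \infty$ for the $\alpha$-H\"older seminorm with $0 < \alpha \le 1$, and for the $q$-variation seminorm with $1 \le q < \infty$. For these seminorms, RBMs with constant drift in convex domains of $\BR^4$ have no common $T_1$ constant.

\smallskip

(c) For the coordinatewise norm $N(v) = \bigl(\sum_{i=1}^k\max_tv_i^2(t)\bigr)^{1/2}$, we have $C_N = kT$. For $d \ge 4$ and $1 \le p \le 2$, the best $T_p$ constant in this norm common to all RBMs with constant drift in convex domains of $\BR^d$ lies between $(d-3)T$ and $dT$.
\end{cor}

Thus the uniform norm can be strengthened near time zero but, up to constant factors, not on paths which vanish there. The norm in (c) is that of \cite{Pal, PalShk}, up to normalization. Free Brownian motion has constant $T$ in it, so reflection can cost a full factor of the dimension.

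\subsection{Limits of reflected Brownian motions}
Call $g : [0,T]\times\BR^k \to \BR^k$ {\it contractive} if $(g(t,x) - g(t,y))\cdot(x-y) \le 0$ for all $t,x,y$. Consider the equation
\begin{equation}\label{eq:sde}
X(t) = x_0 + W(t) + \int_0^tg(s,X(s))\,\md s.
\end{equation}

\begin{thm}\label{thm:universal}
Let $g$ be Borel and locally bounded, and let $X$ be a strong solution of~\eqref{eq:sde}.

\smallskip

(a) If $g$ is contractive, then $X \in \overline{\CR_k}$.

\smallskip

(b) Conversely, suppose that $g$ is continuous, and Lipschitz in $x$ uniformly in $t$. If $X \in \overline{\CA_k}$, then $g$ is contractive.
\end{thm}

A driftless RBM is reversible and time-homogeneous. Nevertheless, part (a) applies to time-dependent drifts and to the rotation $g(x_1,x_2) = (-x_2,x_1)$. It also applies to the finite systems of named particles in \cite[Theorem 1.1(a)]{PS}. Any weakly closed property of the laws in $\CR_k$ must hold for all of these processes.

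\begin{thm}\label{thm:marginal}
The following sets of probability measures on $\BR^k$ have the same weak closure:
\begin{enumerate}
\item[(i)] the laws of $X(T)$ for $X \in \CR_k$;
\item[(ii)] the laws of $X(T)$ for $X \in \CA_k$;
\item[(iii)] the images of $\mathcal N(0,TI_n)$ under $1$-Lipschitz maps $\BR^n \to \BR^k$, for $n \ge 1$.
\end{enumerate}
\end{thm}

So marginals of Neumann heat kernels of convex bodies have no common weakly closed property beyond those of all contractions of a Gaussian measure. For example, a multiple of the Gaussian distribution function is a $1$-Lipschitz map sending $\mathcal N(0,T)$ to the uniform law on $[0,\sqrt{2\pi T}]$. Hence these marginals can approach the uniform law on any curve of length at most $\sqrt{2\pi T}$, such as a circle or a knot. Marginals of the stationary law, in contrast, are log-concave.

\begin{rmk}
Our lower bounds concern constants common to a class of domains. They do not exclude a better inequality in a particular domain, such as the wedge of ranked particles. For driftless motions, we do not estimate the dimension that the approximation requires.
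\end{rmk}

\section{Proofs}

We start with the comparison estimate of \cite{PS}, which goes back to \cite{Tanaka}.

\begin{lemma}\label{lemma:compare}
(a) Let $Z, Z'$ solve~\eqref{eq:skorokhod} with the same $D, z, b$ and with inputs $w$ and $w + \theta$, where $\theta$ is absolutely continuous. Then $|Z(t) - Z'(t)| \le \int_0^t|\dot\theta(s)|\,\md s$.

\smallskip

(b) Let $X, X'$ solve~\eqref{eq:sde} with the same starting point and input, and with drifts $g, g'$, where $g'$ is contractive. Then $|X(t) - X'(t)| \le \int_0^t|g - g'|(s,X(s))\,\md s$.
\end{lemma}

\begin{proof}
In both cases the difference $v$ is continuous, has bounded variation, and satisfies $v\cdot\md v \le |v|f\,\md t$, where $f$ is the stated integrand. Hence $\md(|v|^2 + \eps)^{1/2} \le f\,\md t$. Integrate and let $\eps \to 0$.
\end{proof}

Taking $g = 0$ in (b) shows that solutions with a locally bounded contractive drift do not explode. The next proposition contains the construction of our domains.

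\begin{prop}\label{prop:gradient}
Let $U \in C^2(\BR\times\BR^n)$ be convex in its second variable, and let $X$ solve~\eqref{eq:sde} in $\BR^n$ with $g = -\nabla_xU$. Then $X$ is a uniform limit in probability of elements of $\CR_n$, and also of bounded processes in $\CA_n^{n+2}$.
\end{prop}

\begin{proof}
Adding $\eps|x|^2$ to $U$ changes $X$ by at most $2\eps T\norm{X}$, by Lemma~\ref{lemma:compare}(b). So we may assume that $\nabla_x^2U \ge 2\eps I$ for some $\eps > 0$. Fix $R > |x_0| + 1$, and let
$$
K := \{(x,\tau) : |x| \le R,\ -1 \le \tau \le T+1\}, \qquad V(x,\tau) := U(\tau,x) + a\tau^2.
$$
The second derivatives of $U$ are bounded on $K$. We can therefore fix $a$ so large that $V$ is convex on $K$. Below, $c$ denotes constants independent of the large integer $M$.

\smallskip

\textbf{The domains.} Put $m := M^3$ and
$$
K_M := \{(x,s) : (x,s/M) \in K\}, \qquad V_M(x,s) := V(x,s/M) - Ms.
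$$
The function $V_M$ is convex on $K_M$, and $|V_M|/m \le c/M$ there. Let
$$
D := \{(x,s,y) : (x,s) \in K_M,\ f(x,s,y) \le 0\},
$$
with one of the following choices:
\begin{align*}
\text{(I)}\quad & y \in \BR^m, & f &= V_M(x,s) + \tfrac m4(|y|^2 - 1), & b &= 0, & z &= (x_0,0,0);\\
\text{(II)}\quad & y \in \BR, & f &= V_M(x,s) - my, & b &= (0,0,-m), & z &= (x_0,0,1).
\end{align*}
For large $M$, the set $D$ is a convex domain with $z$ in its interior, and $\nabla f \ne 0$ on $\{f = 0\}$. In case (I) it is bounded.

Let $(X_M,S,Y)$ be the RBM; note that $\norm{X_M} \le R$. Let $\zeta$ be the minimum of $T$ and the first time that $(X_M,S)$ hits $\partial K_M$. Before $\zeta$, reflection takes place only on $\{f = 0\}$, in the direction $-\nabla f$. With $\md\Lambda := \md\ell/|\nabla f|$, we have on $[0,\zeta]$
\begin{equation}\label{eq:XS}
\md X_M = \md W + g(S/M,X_M)\,\md\Lambda, \qquad
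\md S = \md W_{n+1} + \bigl(M - M^{-1}\partial_\tau V(X_M,S/M)\bigr)\,\md\Lambda.
\end{equation}

\smallskip

\textbf{The local time.} We claim that, as $M \to \infty$,
\begin{equation}\label{eq:clock}
\sup_{t \le \zeta}|\Lambda(t) - t| \to 0 \quad\text{in probability}.
\end{equation}
Let $B$ be the Brownian motion driving $Y$. In case (I), $\md Y = \md B - \frac m2Y\,\md\Lambda$, and It\^o's formula gives
$$
\int_0^t|Y|^2\,\md\Lambda - t = \frac1m\Bigl(2\int_0^tY\cdot\md B - |Y(t)|^2\Bigr).
$$
For large $M$ we have $|Y|^2 \le 2$. By Doob's inequality, the right side tends to zero uniformly in probability. Since $\bigl||Y|^2 - 1\bigr| \le c/M$ on the support of $\md\Lambda$, we obtain~\eqref{eq:clock}.

In case (II), $Y(t) = 1 + B(t) + m(\Lambda(t) - t)$. For large $M$ we have $Y \ge -1$, and $\Lambda$ is constant on intervals where $Y > 1$. Considering the last visit of $Y$ to $1$ gives $Y \le 1 + 2\norm{B}$. Hence $|\Lambda(t) - t| \le (2 + 3\norm{B})/m$, and~\eqref{eq:clock} holds again.

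\smallskip

\textbf{Convergence.} By~\eqref{eq:XS} and~\eqref{eq:clock}, $\sup_{t \le \zeta}|S(t)/M - t| \to 0$ in probability. The drift $g$ is Lipschitz in both variables on $K$. So on the event $\Omega_R := \{\norm{X} \le R-1\}$, for $t \le \zeta$,
$$
|X_M(t) - X(t)| \le c\int_0^t\Bigl(|X_M(u) - X(u)| + \Bigl|\frac{S(u)}M - u\Bigr|\Bigr)\md\Lambda(u) + \Bigl|\int_0^tg(u,X(u))\,\md(\Lambda(u) - u)\Bigr|.
$$
The last integrand is continuous and does not depend on $M$. Approximating it by step functions and using~\eqref{eq:clock}, we see that the last term tends to zero uniformly in probability. Gronwall's inequality for the measure $\md\Lambda$ now gives $\sup_{t \le \zeta}|X_M(t) - X(t)| \to 0$ in probability on $\Omega_R$.

Thus, on $\Omega_R$ and outside an event of vanishing probability, $(X_M(\zeta),S(\zeta))$ lies in the interior of $K_M$, which forces $\zeta = T$. It remains to let $R \to \infty$.
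\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Since $\CW_1 \le \CW_p \le \CW_2$, we prove the upper bound for $p = 2$ and $\CA_k$, and the lower bound for $p = 1$ and the two smaller classes.

\smallskip

\textbf{The upper bound.} We use the coupling of \cite{PS}. Assume $C_N < \infty$. Let $\MP$ be the law of $\pi_kZ \in \CA_k$, and let $\CH(\MQ\mid\MP) < \infty$. Change the underlying measure by the density $(\md\MQ/\md\MP)(\pi_kZ)$, so that $\pi_kZ$ has law $\MQ$. By the Girsanov representation of entropy (\cite[proof of Theorem 5.6]{DGW}, \cite[Lemma 2.1]{PS}), there is an adapted process $\gamma$ such that, under the new measure, $B := W - \int_0^\cdot\gamma\,\md s$ is a Brownian motion and $\mathbf E\int_0^T|\gamma|^2\,\md s = 2\CH(\MQ\mid\MP)$.

Let $Z'$ solve~\eqref{eq:skorokhod} with input $B$. Then $\pi_kZ'$ has law $\MP$, and $|Z(t) - Z'(t)| \le \int_0^t|\gamma|\,\md s$ by Lemma~\ref{lemma:compare}(a). By homogeneity, $N(\pi_kZ - \pi_kZ')^2 \le C_N\int_0^T|\gamma|^2\,\md s$. Taking expectations gives $\MP \in T_2(C_N;N)$.

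\smallskip

\textbf{The lower bound.} Suppose that $T_1(C;N)$ holds throughout $\CR_k$, or throughout $\CA_k^{k+3}$. Being lower semicontinuous, $N$ is the supremum of the continuous linear functionals $\mu \le N$. Fix such a $\mu$, and fix $v \in \CB_k$ with its function $h$. We must show that $\mu(v) \le \sqrt C$.

Put $r(t) := \int_0^th\,\md s \le \sqrt T$. The function $u := v/(r + \eps)$ satisfies $\norm{u} < 1$ and $\norm{ru - v} \le \eps$. After smoothing $u$, we may therefore assume that $v = ru$, where $u : \BR \to \BR^k$ is smooth and $|u| < 1$. Then $e := (u,\sqrt{1 - |u|^2})$ is a smooth unit vector in $\BR^{k+1}$, and $v = \pi_k(re)$.

For $\lambda > 0$, let $X^\lambda$ be the process in Proposition~\ref{prop:gradient} with $n = k+1$, $x_0 = 0$ and
$$
U(t,x) = \frac\lambda2\bigl(|x|^2 - (e(t)\cdot x)^2\bigr).
$$
This potential holds the process near the moving line $\BR e(t)$. Shift $(W_1,\ldots,W_{k+1})$ by $\theta(t) := \int_0^the\,\md s$. The equation is linear, so the shift adds to $X^\lambda$ the deterministic function $f_\lambda$ given by
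$$
\dot f_\lambda = he - \lambda q, \qquad f_\lambda(0) = 0, \qquad\text{where } \rho := e\cdot f_\lambda,\quad q := f_\lambda - \rho e.
$$
Since $f_\lambda\cdot\dot f_\lambda \le h|f_\lambda|$, we have $|\rho| \le |f_\lambda| \le \sqrt T$. Using $e\cdot\dot e = e\cdot q = 0$, we find
$$
q\cdot\dot q = -\lambda|q|^2 - \rho\,\dot e\cdot q, \qquad \dot\rho = h + \dot e\cdot q.
$$
The first identity gives $\norm{q} \le \sqrt T\norm{\dot e}/\lambda$. The second then shows that $f_\lambda \to re$ uniformly as $\lambda \to \infty$.

By Proposition~\ref{prop:gradient}, there are bounded processes $X_j \to X^\lambda$ with $\pi_kX_j$ in the class under consideration. Let $\widetilde X_j$ be the same functional of the shifted Brownian motion. By the Cameron--Martin theorem, the shifted law is equivalent to the original one and has relative entropy $\frac12\int_0^Th^2\,\md s \le \frac12$. Measurable maps do not increase relative entropy, so $T_1(C;N)$ and $\mu \le N$ give
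$$
\mathbf E\,\mu(\pi_k\widetilde X_j) - \mathbf E\,\mu(\pi_kX_j) \le \sqrt C.
$$
By equivalence of the two laws, $\widetilde X_j \to X^\lambda + f_\lambda$ in probability. Also $\norm{\widetilde X_j - X_j} \le \sqrt T$ by Lemma~\ref{lemma:compare}(a). Bounded convergence yields $\mu(\pi_kf_\lambda) \le \sqrt C$. Letting $\lambda \to \infty$, we get $\mu(v) \le \sqrt C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
The specific seminorms in the statement are suprema of continuous ones, hence lower semicontinuous.

(a) Every $v \in \CB_k$ satisfies $|v(t)| \le \sqrt t$. Equality at $t = T$ is attained with $h = T^{-1/2}$.

(b) If $v \ne 0$ vanishes on $[0,a]$, then $\sqrt a\,v/\norm{v} \in \CB_k$, with $h = a^{-1/2}1_{[0,a]}$. This gives the inequality. Rapidly oscillating functions violate it for H\"older and variation seminorms.

(c) The bound $C_N \le kT$ follows from (a). For the reverse bound, take $v(t) = t\,u(t)/\sqrt T$, where $u$ is a continuous curve in the unit ball which visits all $k$ basis vectors during $[T - \eps,T]$. Then let $\eps \to 0$.

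Finally, TCI inequalities pass to $1$-Lipschitz images \cite[Lemma 2.1]{DGW}. So the lower bounds in $\BR^4$ and $\BR^d$ follow from Theorem~\ref{thm:norm} with $k = 1$ and $k = d-3$. The upper bound in $\BR^d$ is the case $k = d$.
\end{proof}

For the remaining theorems we need drifts that are not gradients. We build them from projections.

A {\it chain} in $\BR^n$ is a finite sequence of closed half-spaces. It acts on a point by successive nearest-point projections, and so defines a $1$-Lipschitz map. The {\it track} of a point is the polygonal line through its successive positions. Two kinds of chains will be used repeatedly.

\smallskip

\textbf{Projection onto an affine subspace $F$.} Write $F$ as an intersection of hyperplanes with orthogonal normals, and use two half-spaces for each hyperplane. The track of $z$ moves orthogonally to $F$ and stays within $\dist(z,F)$ of $z$.

\smallskip

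\textbf{Tilting.} This device is familiar from the study of products of projections; see \cite{KP}. Let $A, A'$ be linear isometric embeddings of the same Euclidean space, with orthogonal ranges, and put $A_\alpha := A\cos\alpha + A'\sin\alpha$. Projection onto $z + \ran A_\beta$ sends $z + A_\alpha u$ to $z + \cos(\beta - \alpha)A_\beta u$. If we pass from $\alpha$ to $\beta$ in $l$ equal steps, the factor becomes $\cos^l((\beta - \alpha)/l)$, which tends to $1$. So chains approximate $z + A_\alpha u \mapsto z + A_\beta u$, uniformly for bounded $u$.

\begin{lemma}[cf. \cite{Goujon}]\label{lemma:lip}
Let $\varphi : \BR^k \to \BR^k$ be $1$-Lipschitz, and let $R, \eps > 0$. There are $n \ge k$ and a chain $\Phi$ in $\BR^n$ such that $|\Phi(x) - \varphi(x)| \le 5\eps$ for all $x \in \BR^k$ with $|x| \le R$.
\end{lemma}

\begin{proof}
Take an $\eps$-net $p_1,\ldots,p_L$ of the ball, with $L \ge 3$. Let $n := k + 3L$, and put
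$$
x_i := p_i + \eps\mathbf e_{k+i}, \qquad y_i := \varphi(p_i) + \eps\mathbf e_{k+i},
$$
where $(\mathbf e_j)$ is the standard basis. Both configurations are affinely independent, and $|y_i - y_j| \le |x_i - x_j|$. For configurations of $L$ points, write $\mathbf x \leadsto \mathbf y$ if chains can bring $\mathbf x$ arbitrarily close to $\mathbf y$. Chains are $1$-Lipschitz, so this relation is transitive, and the lemma follows once $\mathbf x \leadsto \mathbf y$. We first treat two special cases.

\smallskip

\textbf{Congruent configurations.} Here $x_i = x_1 + Au_i$ and $y_i = y_1 + A'u_i$, for linear isometric embeddings $A, A'$ of $\BR^{L-1}$. Since $n \ge 3L$, there is a third embedding $A''$ whose range is orthogonal to $\ran A$, to $\ran A'$ and to $y_1 - x_1$. Tilt from $A$ to $A''$ about $x_1$, project onto $y_1 + \ran A''$, and tilt from $A''$ to $A'$ about $y_1$.

\smallskip

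\textbf{One shorter edge.} Suppose that $\mathbf x, \mathbf y$ are affinely independent and have the same distances, except that $|y_1 - y_2| < |x_1 - x_2|$. Let $F$ be the affine hull of $x_3,\ldots,x_L$. Drop perpendiculars from $x_1, x_2$ to $F$. Let $r_1, r_2$ be their lengths, $\rho$ the distance between their feet, and $\alpha \in (0,\pi)$ the angle between them. Then
$$
|x_1 - x_2|^2 = \rho^2 + r_1^2 + r_2^2 - 2r_1r_2\cos\alpha.
$$
The numbers $\rho, r_1, r_2$ are determined by the other distances. Hence $\mathbf y$ has the same $\rho, r_1, r_2$, and an angle $\beta \in (0,\alpha)$.

Place the origin in $F$. In the plane spanned by the two perpendicular directions, choose polar coordinates in which the components of $x_1$ and $x_2$ have angles $0$ and $\alpha$. Put $\kappa := (\alpha - \beta)/l$, with $l \ge 2$. For $j = 1,\ldots,l$, project onto the half-space of points whose component in this plane has angle in $[j\kappa, j\kappa + \pi]$. This chain fixes $x_2,\ldots,x_L$. It moves $x_1$ to angle $\alpha - \beta$ and radius $r_1\cos^l\kappa$, with the same foot. The limit as $l \to \infty$ is congruent to $\mathbf y$, so $\mathbf x \leadsto \mathbf y$.

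\smallskip

\textbf{The general case.} The arrays of squared distances of affinely independent configurations form an open convex set, since they correspond linearly to positive definite Gram matrices. Along the segment from the array of $\mathbf x$ to that of $\mathbf y$, no entry increases. Replace this segment by a nearby finite staircase in the same open set, each step of which decreases one entry. Then apply the previous case to each step.
\end{proof}

The tracks in Lemma~\ref{lemma:lip} may travel far from their starting points, which would spoil uniform convergence in time. The next lemma moves these excursions into the auxiliary coordinates.

\begin{lemma}\label{lemma:average}
Let $\varphi : \BR^k \to \BR^k$ be $1$-Lipschitz, with $|\varphi(x)| \le R+1$ for $|x| \le R$. Let $\eta \in (0,1)$ and $\eps > 0$. There is a chain $\Psi$ in some $\BR^n$ such that, whenever $z \in \BR^n$ and $x := \pi_kz$ satisfies $|x| \le R$,
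$$
|\pi_k\Psi(z) - (1-\eta)x - \eta\varphi(x)| \le \eps,
$$
and $|\pi_ky - x| \le 15(R+1)\sqrt\eta$ for every $y$ on the track of $z$.
\end{lemma}

\begin{proof}
Let $\beta := \arcsin\sqrt\eta \le 2\sqrt\eta$, $A_\alpha x := (x\cos\alpha,\, x\sin\alpha,\, 0)$ and $\psi(x) := (1-\eta)x + \eta\varphi(x)$. Concatenate chains for the five maps
$$
z \mapsto A_0x \mapsto A_\beta x \mapsto (x\cos\beta,\ \varphi(x)\sin\beta,\ 0) \mapsto A_\beta\psi(x) \mapsto A_0\psi(x).
$$
The first and fourth are the projections onto $\ran A_0$ and $\ran A_\beta$. The second and fifth are tilts. The third is obtained from Lemma~\ref{lemma:lip} for the $1$-Lipschitz map $u \mapsto \varphi(u/\sin\beta)\sin\beta$, applied in the coordinates after the first $k$. The errors of the stages add up, and each can be made arbitrarily small.

The first and third stages do not move the first $k$ coordinates. The other stages consist of projections onto subspaces. We have $|A_\alpha u - A_0u| \le 2\sqrt\eta\,|u|$ for $0 \le \alpha \le \beta$, and $|\psi(x) - x| \le 2\eta(R+1)$. So when the errors are small enough, each of these projections starts and ends within $5(R+1)\sqrt\eta$ of $A_0x$. Its track then stays within three times this distance.
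\end{proof}

Now take times $0 = t_0 < \ldots < t_J = T$ and chains $\Psi_1,\ldots,\Psi_J$ in $\BR^n$. Define a process $\xi$ by $\xi(0) = x_0$ and
\begin{equation}\label{eq:kicks}
\xi(t) = \xi(t_{j-1}) + W(t) - W(t_{j-1}) \quad\text{for } t_{j-1} \le t < t_j, \qquad \xi(t_j) = \Psi_j(\xi(t_j-)).
\end{equation}
Let $\Gamma \subseteq [0,T]\times\BR^n$ consist of the graph of $\xi$ and all points $(t_j,y)$ with $y$ on the track of $\xi(t_j-)$ under $\Psi_j$.

\begin{lemma}\label{lemma:kicks}
There are processes $X_\nu \in \overline{\CR_n}$ such that, almost surely as $\nu \to \infty$,
$$
X_\nu(T) \to \xi(T) \qquad\text{and}\qquad \sup_{t \le T}\dist\bigl((t,X_\nu(t)),\Gamma\bigr) \to 0.
$$
\end{lemma}

\begin{proof}
For large $\nu$, assign to the half-spaces of $\Psi_j$, in order, consecutive time intervals of length $1/\nu$, the last one ending at $t_j$. Write the half-space assigned to an interval $I$ as $\{x : u_I\cdot x \le c_I\}$, with $|u_I| = 1$. Choose a smooth $a_I \ge 0$ supported in $I$ with integral $\nu$, and put
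$$
U_\nu(t,x) := \frac13\sum_Ia_I(t)\,(u_I\cdot x - c_I)_+^3.
$$
This function is $C^2$ and convex in $x$. By Proposition~\ref{prop:gradient}, the corresponding process $X_\nu$ belongs to $\overline{\CR_n}$. Outside the intervals $I$, it has the same increments as $W$.

Fix $I = [s,s']$, and let $\omega$ be the largest oscillation of $W$ over an interval of length $1/\nu$. For $t \in I$, put $q(t) := u_I\cdot(X_\nu(t) - W(t) + W(s)) - c_I$. Then
$$
X_\nu(t) = X_\nu(s) + (q(t) - q(s))u_I + W(t) - W(s), \qquad \dot q = -a_I\bigl(q + u_I\cdot(W - W(s))\bigr)_+^2.
$$
The function $q$ is nonincreasing, and $\dot q = 0$ when $q \le -\omega$. While $q > \omega$, the derivative of $1/(q - \omega)$ is at least $a_I$. Therefore
$$
\min(q(s),0) - \omega \le q(s') \le \min(q(s),0) + \omega + 1/\nu.
$$
So $X_\nu(s')$ is within $2\omega + 1/\nu$ of the projection of $X_\nu(s)$ onto the half-space. During $I$, the path stays within $2\omega$ of the segment joining $X_\nu(s)$ to this projection. The number of intervals is fixed, projections are $1$-Lipschitz, and $\omega \to 0$. The lemma follows by induction over the intervals.
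\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\textbf{Proof of (a) for smooth drifts.} Fix $R > |x_0| + 1$. Put $\delta := T/J$, $t_j := j\delta$ and $\eta := \sqrt\delta$, with $J$ large. Constants below may depend on $g$, $R$ and $T$, but not on $J$.

Let $\varphi_j$ be the flow of the autonomous field $g(t_j,\cdot)$ for time $\eta$. It is $1$-Lipschitz because $g$ is contractive. Uniformly in $j$ and $|x| \le R$, we have $\varphi_j(x) = x + \eta g(t_j,x) + O(\eta^2)$. Lemma~\ref{lemma:average} with $\eps = \eta^3$ gives chains $\Psi_j$ such that
$$
\pi_k\Psi_j(z) = x + \delta g(t_j,x) + O(\delta^{3/2}) \qquad\text{if } x = \pi_kz,\ |x| \le R.
$$
Along the track of such a point $z$, the first $k$ coordinates stay within $O(\delta^{1/4})$ of $x$. By adding unused coordinates, we may take all $\Psi_j$ in the same $\BR^n$.

Define $\xi$ by~\eqref{eq:kicks}. Put $\Delta_j := |\pi_k\xi(t_j) - X(t_j)|$, and let $\omega_\delta$ be the modulus of continuity of $X$ at $\delta$. Work on the event $\{\norm{X} \le R-1\}$. For $t_{j-1} \le t < t_j$ we have $|\pi_k\xi(t) - X(t)| \le \Delta_{j-1} + c\delta$. If $\Delta_{j-1} \le 1/2$ and $\delta$ is small, then $x := \pi_k\xi(t_j-)$ satisfies $|x| \le R$, and
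$$
\Delta_j \le \Delta_{j-1} + \int_{t_{j-1}}^{t_j}|g(t_j,x) - g(t,X(t))|\,\md t + O(\delta^{3/2}) \le (1 + c\delta)\Delta_{j-1} + c\delta(\omega_\delta + \sqrt\delta).
$$
By induction, $\max_j\Delta_j \le e^{cT}(\omega_\delta + \sqrt\delta)$ whenever the right side is at most $1/2$. Hence, on this event,
$$
\sup_{(t,y) \in \Gamma}|\pi_ky - X(t)| \to 0 \qquad\text{as } J \to \infty.
$$
For fixed $J$, Lemma~\ref{lemma:kicks} and the uniform continuity of $X$ bound $\limsup_\nu\norm{\pi_kX_\nu - X}$ by this supremum. We have $\pi_kX_\nu \in \overline{\CR_k}$. Choosing $R$, then $J$, then $\nu$ large shows that $X \in \overline{\CR_k}$.

\smallskip

\textbf{Proof of (a) in general.} Extend $g$ by zero for $t \notin [0,T]$, and mollify it in $(t,x)$ with nonnegative compactly supported kernels. The resulting drifts $g_j$ are smooth, contractive and locally bounded uniformly in $j$, and they converge to $g$ almost everywhere. By Girsanov's theorem and localization, $X(t)$ has a density for each $t > 0$. So, almost surely, $\int_0^T|g - g_j|(t,X(t))\,\md t \to 0$. Lemma~\ref{lemma:compare}(b) reduces the claim to the smooth case.

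\smallskip

\textbf{Proof of (b).} Let $X[w]$ be the solution of~\eqref{eq:sde} with input $w$; it is continuous in $w$. Fix a Cameron--Martin path $\theta$. Convergence in probability is preserved under the shift by $\theta$, so Lemma~\ref{lemma:compare}(a) passes to the limit:
\begin{equation}\label{eq:shift}
\norm{X[w + \theta] - X[w]} \le \int_0^T|\dot\theta(t)|\,\md t
\end{equation}
for Wiener-almost every $w$. By continuity and the full support of Wiener measure, this holds for every $w \in \CC_k$ with $w(0) = 0$.

Fix $s \in (0,T)$ and $x, y \in \BR^k$. Let $\chi$ move linearly from $x_0$ to $x$ on $[0,s]$, and then follow $\dot\chi = g(t,\chi)$. Let $\chi_\eps$ equal $\chi(t) + \eps^{-1}(t - s + \eps)_+(y - x)$ on $[0,s]$, where $0 < \eps < s$, and then follow the same differential equation from $y$. We have $\chi = X[w]$ for $w = \chi - x_0 - \int_0^\cdot g(t,\chi)\,\md t$, and likewise $\chi_\eps = X[w + \theta]$. Here $\dot\theta = (y-x)/\eps + O(1)$ on $[s - \eps,s]$, and $\dot\theta = 0$ elsewhere.

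Letting $\eps \to 0$ in~\eqref{eq:shift}, we see that the two solutions started from $x$ and $y$ at time $s$ stay within distance $|x - y|$. Differentiating their squared distance at time $s$ gives $(g(s,x) - g(s,y))\cdot(x-y) \le 0$. The cases $s = 0$ and $s = T$ follow by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
The set (i) is contained in (ii).

To approximate a law in (ii) by laws in (iii), replace $W$ in~\eqref{eq:skorokhod} by its linear interpolation over $J$ equal intervals. The terminal value converges almost surely as $J \to \infty$. If $\beta_1,\ldots,\beta_J$ are the increments of $W$, then $G := \sqrt J(\beta_1,\ldots,\beta_J)$ has law $\mathcal N(0,TI_{dJ})$. By Lemma~\ref{lemma:compare}(a), changing $G$ to $G'$ changes the terminal value by at most $\sum_j|\beta_j - \beta'_j| \le |G - G'|$. So the terminal value is a $1$-Lipschitz function of $G$.

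Finally, let $\varphi : \BR^n \to \BR^k$ be $1$-Lipschitz. Adding unused variables, we may assume that $n \ge k$ and regard $\varphi$ as a map of $\BR^n$ into itself. Take $J = 1$ and $x_0 = 0$ in~\eqref{eq:kicks}. Let $\Psi_1$ be the projection onto $\BR^n$ followed by the chain of Lemma~\ref{lemma:lip}, in the larger space given by that lemma. Then $|\xi(T) - \varphi(\pi_nW(T))| \le 5\eps$ whenever $|\pi_nW(T)| \le R$. By Lemma~\ref{lemma:kicks}, the law of $\pi_k\xi(T)$ lies in the closure of (i). Letting $\eps \to 0$ and $R \to \infty$ shows that (iii) lies in this closure as well.
\end{proof}

\end{document}
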